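\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\sti}{\mathsf{STIT}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\DS}{\mathsf{DS}_n}
\newcommand{\D}[1]{\mathbf{D#1}}
\newcommand{\A}{\mathfrak{A}}
\newcommand{\Acc}{\mathrm{Acc}}
\newcommand{\ax}[1]{(\mathsf{#1})}

\title{Ought-implies-Can with a Primitive Ought:\\ Finite Axiomatizability in Deontic STIT Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The deliberative readings of Ought-implies-Can cannot hold for a normal obligation operator. Van Berkel and Lyon captured them in deontic $\sti$ logic through defined operators, and left open how to axiomatize these as primitives. We solve this problem, and determine over which of their logics \emph{every} problem of this kind has a finite solution. The agency operators are kept in the language throughout. Restricting `ought' by a reading of `can' (any moment-determinate, one-variable formula of basic $\sti$) always yields a finitely axiomatizable logic if and only if there is one agent or ideal worlds are closed under choices. Every definable operator, of any arity and modal depth, has a finitely axiomatizable logic if and only if, in addition, ideal worlds lie within the present moment. In particular, this holds over Horty's logic of the individual dominance ought, for any number of agents. In the positive cases the axioms are computable from the definition. The main tool is a Helly-type theorem for obligations.

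\medskip
\noindent\textbf{Keywords:} Deontic logic, $\sti$ logic, Ought implies can, Finite axiomatizability
\end{abstract}

\section{Introduction}\label{sect:intro}

The idea that duty is bounded by ability has never sat easily with the laws of deontic logic. Williams \cite{Wil65} observed that, if duties may conflict, \emph{Ought-implies-Can} (henceforth, OiC) is incompatible with the agglomeration of obligations. The tension is sharper for the \emph{deliberative} readings of OiC, on which a duty must also be violable: a normal obligation operator makes $\top$ obligatory, and nobody can violate $\top$. The logic of `Seeing To It That' \cite{BPX01,HorBel95} (henceforth, $\sti$) is a natural place to study this tension, since it expresses many notions of `can' and has a well-developed deontic extension \cite{Hor01,Mur04}.

Van Berkel and Lyon \cite{BerLyo21} formalized ten readings of OiC in a family of $n$-agent logics $\DS\X$, where $\X$ is any subset of four frame conditions. Two conditions matter most here: $\D3$ keeps ideal worlds within the present moment, and $\D4$ closes them under the agent's choices. The strongest logic of the family is Horty's logic of dominance ought. Five of the ten readings are deliberative. They were obtained by \emph{defining} new obligation operators that have violability built in. The authors noted that this may seem ad hoc, and left the treatment of such operators as primitives to future work. Behind their problem lies a general one. Once `ought' is restricted by some `can', which deontic laws remain, and do they follow from finitely many principles?

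We make three contributions. First, we prove that if $\D3\in\X$, and $n=1$ or $\D4\in\X$, then \emph{every} operator definable in $\DS\X$ can be taken as a primitive, next to the agency operators, with a finite axiomatization computable from its definition (Sect.~\ref{sect:calculi}). This rests on a Helly-type theorem: if any $k$ verdicts of a primitive ought can be explained by a single choice of ideal worlds, then so can any finite number, where $k$ does not depend on the model.

Second, we give transparent axioms for operators of the form `$\phi$ is required and can be done', where `can' is any moment-determinate, one-variable formula of basic $\sti$. Finitely many of these axioms suffice whenever $n=1$ or $\D4\in\X$, with or without $\D3$. For the two deliberative operators of \cite{BerLyo21} they suffice for all $n$ and $\X$.

Last, we show that the conditions on $n$ and $\X$ in both general results are necessary (Sect.~\ref{sect:analysis}). With two agents and without $\D4$, a short strengthening of `ability and opportunity' already has a logic that is not finitely axiomatizable. The outcome is a complete taxonomy (Thm.~\ref{thm:taxonomy}).

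The closest earlier results in $\sti$ concern particular operators. Xu \cite{Xu98} axiomatized the deliberative $\sti$ operator and Murakami \cite{Mur04} the dominance ought, for which \cite{LyoBer24} gives terminating proof-search. Van Berkel \cite{Ber23} studies the OiC principles as postulates in non-normal logics with neighborhood semantics. Elsewhere, defined modalities have long been axiomatized one by one, with non-contingency as the classic case \cite{Hum95,Kuh95}. Ding and Yang \cite{DinYan26} and Teixeira Yago \cite{Yag26} have recently proposed general methods. We know of no earlier finiteness theorem that covers all operators definable in a $\sti$ logic. One obstacle is that two-agent $\sti$ is essentially $\mathsf{S5}^2$ \cite{BHT08}, where finitely many propositions can generate infinitely many others \cite{Bez02}.

\section{A Variety of Restricted Oughts}\label{sect:oughts}

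We read $\Box\phi$ as `$\phi$ is settled', $[i]\phi$ as `agent $i$ sees to it that $\phi$', and $\otimes_i\phi$ as `$\phi$ holds in all worlds ideal for $i$'. The duals of $\Box$ and $\otimes_i$ are $\Diamond$ and $\ominus_i$. Seven of the principles in \cite{BerLyo21} say that an obligation concerning $p$ implies a non-deontic condition $C(p)$. These conditions are listed, up to equivalence, in Fig.~\ref{fig:readings}.

\begin{figure}[ht]
\centering
\begin{tabular}{lll}
Label & Reading of `can' & $C(p)$\\ \hline
$\mathsf{OiAP}$ & Actual possibility & $\Diamond p$\\
$\mathsf{OiA}$ & Ability & $\Diamond[i]p$\\
$\mathsf{OiV}$ & Violability & $\Diamond\neg p$\\
$\mathsf{OiR}$ & Refrainability & $\Diamond[i]\neg[i]p$\\
$\mathsf{OiO}$ & Opportunity & $\Diamond p\land\Diamond\neg p$\\
$\mathsf{OiA{+}O}$ & Ability and opportunity & $\Diamond[i]p\land\Diamond\neg p$\\
$\mathsf{OiCtrl}$ & Control & $\Diamond[i]p\land\Diamond[i]\neg p$
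\end{tabular}
\caption{Non-deontic readings of `can'. The last five are deliberative.}\label{fig:readings}
\end{figure}

Each reading determines a \emph{restricted ought} $Op:=\otimes_ip\land C(p)$, which satisfies the corresponding OiC principle. The deliberative operators $\otimes_i^d$ and $\otimes_i^c$ of \cite{BerLyo21} are the restricted oughts for $\Diamond\neg p$ and $\Diamond[i]\neg p$. With several agents, a reading may also refer to the powers of others. One that will be important below is
\[
C^\ast(p)\;:=\;\Diamond[1]p\;\land\;\Diamond\neg p\;\land\;\big(\Diamond[2]p\to\Box(p\to[1]p\lor[2]p)\big).
\]
It says that agent $1$ has the ability and the opportunity to secure $p$ and that, if agent $2$ shares this ability, $p$ comes about only when one of the two sees to it.

For a restricted ought, a consequence of several obligations is obligatory \emph{provided that it can be done}. In a normal logic, an inference from many premises splits into inferences from two. Here the split may be blocked, because the intermediate conclusions need not satisfy $C$. Hence there might be a new law for each number of premises.

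Other useful operators do not have this form. Examples are the duty to act deliberately, $\otimes_i([i]p\land\Diamond\neg p)$, the exclusive duty $\otimes_1p\land\neg{\otimes_2}p$, and the conditional duty $\otimes_i(q\to p)\land\Diamond[i](q\land\neg p)$. We therefore also consider arbitrary definitions.

\section{Deontic STIT Logics with a Primitive Ought}\label{sect:logics}

\subsection{Deontic $\sti$ Frames}

Let $Ag=\{1,\dots,n\}$. The language $\mathcal L_n$ is built from atoms and $\top$ with $\neg$, $\land$, $\Box$, $[i]$ and $\otimes_i$, for $i\in Ag$. An \emph{agency formula} is one without any $\otimes_i$.

\begin{definition}[The logics $\DS\X$ \cite{BerLyo21}]
A \emph{frame} consists of a set $W\neq\emptyset$ and binary relations $R_\Box$, $R_{[i]}$, $R_{\otimes_i}$, which interpret the modalities as boxes, such that:
\begin{description}
\item[C1] $R_\Box$ is an equivalence relation. Its classes are the \emph{moments}.
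\item[C2] $R_{[i]}\subseteq R_\Box$ is an equivalence relation. Its classes are the \emph{$i$-choices}.
\item[C3] Any choices in one moment, one for each agent, have a common world (\emph{independence}).
\item[D1] The set $R_{\otimes_i}(w)$ of \emph{ideal worlds} depends only on $i$ and the moment of $w$.
\end{description}
The optional conditions, each imposed for all $w$ and $i$, are:
\begin{center}
\begin{tabular}{ll@{\qquad}ll}
$\D2$ & $R_{\otimes_i}(w)\neq\emptyset$, & $\D4$ & $R_{\otimes_i}(w)$ is a union of $i$-choices,\\
$\D3$ & $R_{\otimes_i}(w)\subseteq R_\Box(w)$, & $\D5$ & $R_{\otimes_i}(w)$ includes an $i$-choice.
\end{tabular}
\end{center}
For $\X\subseteq\{\D2,\D3,\D4,\D5\}$, the logic $\DS\X$ consists of the formulae valid on all frames satisfying $\X$.
\end{definition}

Given $\D4$, the conditions $\D2$ and $\D5$ are equivalent. The logic $\DS\{\D2,\D3,\D4\}$ is that of Horty's dominance ought for individual agents \cite{BerLyo19,Mur04}.

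\subsection{Primitive Operators}

\begin{definition}[The logic of a defined operator]
Let $\delta(p_1,\dots,p_r)\in\mathcal L_n$. Extend the agency formulae with an $r$-ary connective $O$. The logic $\DS\X[\delta]$ consists of the formulae of this language that become members of $\DS\X$ when $O$ is read as $\delta$.
\end{definition}

Thus $\Box$ and $[i]$ remain available, but $\otimes_i$ does not.

\begin{definition}[Restricted oughts]
A \emph{reading of `can'} is an agency formula $C(p)$ in one variable such that $C(p)\to\Box C(p)$ is valid. It is \emph{antitone} if $C(p)\to C(p\land q)$ is valid. A \emph{restricted ought} is a formula $\otimes_ip\land C(p)$, where $C$ is a reading of `can'.
\end{definition}

\begin{definition}[Axiomatization]\label{def:axiomatization}
The \emph{calculus} with axioms $\Gamma$ has, besides $\Gamma$, the basic $\sti$ axioms: the tautologies, $\mathsf{S5}$ for $\Box$ and each $[i]$, $\Box p\to[i]p$, and $\bigwedge_i\Diamond[i]p_i\to\Diamond\bigwedge_i[i]p_i$. Its rules are modus ponens, uniform substitution, necessitation for $\Box$, and replacement of provable equivalents. A logic is \emph{finitely axiomatizable} if it is the set of theorems of such a calculus with $\Gamma$ finite.
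\end{definition}

Finitely many operators $\delta_j(\bar p)$ are interdefinable with the single operator $\bigvee_j(q_j\land\delta_j(\bar p))$, where the $q_j$ are fresh variables. So our results on arbitrary $\delta$ extend to finite families of primitives.

\section{Finite Calculi for a Primitive Ought}\label{sect:calculi}

We write $\nu_i\phi$ for $[i]\phi$ if $\D4\in\X$, and for $\phi$ otherwise.

\subsection{Arbitrary Operators}

To prove completeness, we must recover ideal worlds from the verdicts of $O$. We first state this task within a single moment.

\begin{definition}[Moment algebras]
Let $W$ be a moment with choices satisfying \textbf{C3}. For $a\subseteq W$, let $[i]a$ be the union of the $i$-choices included in $a$. Let $\Box a$ be $W$ if $a=W$, and $\emptyset$ otherwise. A \emph{moment algebra} is a field $\A$ of subsets of $W$, closed under each $[i]$, in which distinct $i$-choices are separated by a member of $\A_i:=\{a\in\A\mid a=[i]a\}$.
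\end{definition}

\begin{definition}[Explanations]
A \emph{standard} is a tuple $\bar e\in\A^n$ such that, for each $i$: $e_i\neq\emptyset$ if $\D2\in\X$; $e_i\in\A_i$ if $\D4\in\X$; and $[i]e_i\neq\emptyset$ if $\D5\in\X$. We obtain $\delta^{\bar e}$ from $\delta$ by reading each $\otimes_i\phi$ as $\Box(e_i\to\phi)$. Given an operation $O\colon\A^r\to\A$, a standard $\bar e$ \emph{explains} a tuple $\bar a\in\A^r$ if $O\bar a=\delta^{\bar e}(\bar a)$.
\end{definition}

The passage from $\delta$ to $\delta^{\bar e}$ is Anderson's reduction \cite{And58}. Consider $p_1,\dots,p_r$ and all formulae obtained from a subformula of $\delta$ by replacing each outermost $\otimes$-subformula by $\top$ or $\bot$. Let $\Psi$ be the closure of this finite set under subformulae. Evaluating $\delta$ from the inside out gives:
\begin{quote}
$(\dagger)$\quad $\delta^{\bar e}(\bar a)=\psi(\bar a)$ for a formula $\psi\in\Psi$ determined by the answers to the questions `is $e_i\subseteq\chi(\bar a)$?', for $i\in Ag$ and $\chi\in\Psi$.
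\end{quote}

\begin{theorem}[Helly Theorem]\label{thm:helly}
Let $n=1$ or $\D4\in\X$. From $n$, $\X$ and $\delta$ one can compute a number $k$ with the following property. For every moment algebra $\A$ and every $O\colon\A^r\to\A$, if any $k$ tuples have a common explanation, then every finite set of tuples has one.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:helly}.
\end{proof}

The hypothesis of this theorem can be expressed by an axiom. Take disjoint $r$-tuples of variables $\bar p^1,\dots,\bar p^k$. Let $E_i$ be the finite set of formulae $\nu_i\bigwedge\Sigma$ with $\Sigma\subseteq\{\psi(\bar p^l)\mid\psi\in\Psi,\ l\le k\}$. For $\bar\varepsilon\in E_1\times\dots\times E_n$, let $\mathrm{st}(\bar\varepsilon)$ be the conjunction of all $\Diamond\varepsilon_i$ (if $\D2\in\X$) and all $\Diamond[i]\varepsilon_i$ (if $\D5\in\X$). Our axioms are:
\begin{align*}
\ax{Ext}\quad&\textstyle\Box\bigwedge_{j\le r}(p_j\leftrightarrow q_j)\to(O\bar p\leftrightarrow O\bar q),\\
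(\mathsf H_k)\quad&\textstyle\bigvee_{\bar\varepsilon}\Big(\mathrm{st}(\bar\varepsilon)\land\bigwedge_{l\le k}\Box\big(O\bar p^l\leftrightarrow\delta^{\bar\varepsilon}(\bar p^l)\big)\Big).
\end{align*}

\begin{theorem}[Soundness and Completeness for Arbitrary Operators]\label{thm:all}
Let $\D3\in\X$, and let $n=1$ or $\D4\in\X$. For every $\delta\in\mathcal L_n$, the logic $\DS\X[\delta]$ is axiomatized by $\ax{Ext}$ and $(\mathsf H_k)$, with $k$ as in Thm.~\ref{thm:helly}.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:completeness}.
\end{proof}

\subsection{Restricted Oughts}

For a restricted ought $\otimes_ip\land C(p)$ the axioms can be made more familiar, and $\D3$ can be dropped. Write $\nu$ for $\nu_i$. Let $\mu\phi$ be $[i]\phi$ if $\D4\in\X$ or $\D5\in\X$, and $\phi$ otherwise. We abbreviate $p_1\land\dots\land p_m$ by $\hat p$, which is $\top$ for $m=0$. The calculus $\mathsf R_k$ is given in Fig.~\ref{fig:calculus}.

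\begin{figure}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
$\ax{OiC}$ & $Op\to C(p)$ &\\
$\ax{Set}$ & $Op\to\Box Op$ &\\
$(\mathsf{Agg}_m)$ & $\bigwedge_{j\le m}Op_j\land C(q\lor\nu\hat p)\to O(q\lor\nu\hat p)$ & $0\le m\le k$\\
$(\mathsf{Con}_m)$ & $\neg\bigwedge_{j\le m}O(p_j\land\neg\mu\hat p)$ & $1\le m\le k$, if $\D2\in\X$ or $\D5\in\X$\\
$\ax{Ext}$ & $\Box(p\leftrightarrow q)\to(Op\leftrightarrow Oq)$ & if $\D3\in\X$
\end{tabular}
\caption{The axioms of $\mathsf R_k$.}\label{fig:calculus}
\end{figure}

\begin{theorem}[Soundness and Completeness for Restricted Oughts]\label{thm:restricted}
Let $\delta=\otimes_ip\land C(p)$ be a restricted ought.
\begin{enumerate}
\item[(i)] If $n=1$ or $\D4\in\X$, one can compute $k$ such that $\mathsf R_k$ axiomatizes $\DS\X[\delta]$.
\item[(ii)] If $C$ is antitone, then $\mathsf R_2$ axiomatizes $\DS\X[\delta]$, for all $n$ and $\X$.
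\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:completeness}.
\end{proof}

This answers the worry that the definitional approach is ad hoc. One may instead postulate OiC for a primitive ought, and keep normal reasoning whenever its conclusion can be done. That is what $\mathsf R_k$ does, and under the hypotheses above it yields exactly the logic of the defined operator.

\begin{example}
The readings $\Diamond\neg p$ and $\Diamond[i]\neg p$ are antitone, so (ii) covers $\otimes_i^d$ and $\otimes_i^c$ for all sixteen sets $\X$. For these readings $(\mathsf{Agg}_0)$ is vacuous. The axioms $(\mathsf{Agg}_1)$ and $(\mathsf{Agg}_2)$ follow from the sound laws
\[
Op\land Oq\to O(p\land q),\qquad O(p\land q)\land C(p)\to Op,\qquad Op\to O\nu p,
\]
and may be replaced by them. Then $(\mathsf{Con}_2)$ follows from $(\mathsf{Con}_1)$, which is $\neg O\bot$ or $\neg O(p\land\neg[i]p)$. This settles the problem as posed in \cite[Sect.~5.2]{BerLyo21}.
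\end{example}

\section{A Formal Analysis of Finite Axiomatizability}\label{sect:analysis}

We now show that the hypotheses of Sect.~\ref{sect:calculi} are necessary. Let $G$ be a frame for the agency operators, and $O$ any operation on its subsets. The pair $(G,O)$ interprets the language of $\DS\X[\delta]$ in the obvious way.

\begin{lemma}\label{lem:obstruction}
Let $L=\DS\X[\delta]$. Suppose that for arbitrarily large $m$ there are $G$ and operations $O,O_1,\dots,O_m$ such that each $(G,O_u)$ validates $L$, $(G,O)$ does not, and at each argument at most one $O_u$ differs from $O$. Then $L$ is not finitely axiomatizable.
\end{lemma}

\begin{proof}
Let $\phi\in L$ have fewer than $m$ occurrences of the connective $O$. Under any valuation, evaluating $\phi$ in $(G,O)$ uses fewer than $m$ arguments, so some $O_u$ agrees with $O$ on all of them. Hence $\phi$ is valid in $(G,O)$. The rules of Def.~\ref{def:axiomatization} preserve validity in $(G,O)$. So these formulae do not axiomatize $L$.
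\end{proof}

\subsection{Without Closure under Choices}

\begin{theorem}\label{thm:noD4}
Let $n\ge2$ and $\D4\notin\X$. For the restricted ought $\delta=\otimes_1p\land C^\ast(p)$, the logic $\DS\X[\delta]$ is not finitely axiomatizable.
\end{theorem}

\begin{proof}
For $m\ge2$, let $G$ be the single moment $W=\{0,\dots,m\}\times\{1,\dots,m\}$. Agent $1$ chooses the row (first coordinate), agent $2$ chooses the column, and all other agents have the single choice $W$. Let $\Delta=\{(u,u)\mid1\le u\le m\}$.

Consider $P=W\setminus S$ with $\emptyset\neq S\subseteq\Delta$. Agent $1$ can secure $P$ by row $0$. Agent $2$ can secure $P$ iff $S\neq\Delta$. Moreover, $\Box(P\to[1]P\lor[2]P)$ holds iff $|S|=1$, since distinct $(u,u),(v,v)\in S$ make $(u,v)$ a counterexample. So $C^\ast(P)$ holds iff $|S|=1$ or $S=\Delta$. Note that $C^\ast(W)$ fails.

Put $P_u=W\setminus\{(u,u)\}$. Let $OP=W$ if $P$ is one of the $P_u$, and $OP=\emptyset$ otherwise. Let $O_u$ agree with $O$, except that $O_uP_u=\emptyset$. Take $(W\setminus\Delta)\cup\{(u,u)\}$ as the ideal worlds of agent $1$, and $W$ as those of the other agents. This frame satisfies $\D2$, $\D3$ and $\D5$, and in it $\delta$ defines $O_u$. So $(G,O_u)$ validates the logic. But $(G,O)$ refutes the theorem
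\[
Op_1\land\dots\land Op_m\land C^\ast(\hat p)\to O\hat p
\]
under $p_u\mapsto P_u$. Apply Lem.~\ref{lem:obstruction}.
\end{proof}

In this model the $m$ duties satisfy $C^\ast$ one at a time and all together, but in no intermediate combination. Agglomeration therefore cannot proceed in steps.

\subsection{With Ideal Worlds outside the Moment}

\begin{theorem}\label{thm:noD3}
Let $n\ge1$ and $\D3\notin\X$. The logic $\DS\X[\delta]$ is not finitely axiomatizable for
\[
\delta(p)=\Diamond p\land\Diamond\neg p\land{\ominus_1}p\land{\ominus_1}{\ominus_1}p\land{\ominus_1}{\ominus_1}{\otimes_1}\neg p.
\]
\end{theorem}

\begin{proof}
Let $m\ge3$ be odd, and call the sets $\{u,u+1\}\subseteq\mathbb Z_m$ \emph{edges}. We claim that the logic contains
\[
\gamma_m:=\neg\textstyle\bigwedge_{u\in\mathbb Z_m}\big(\Diamond p_u\land\neg Op_u\land O(p_u\lor p_{u+1})\big).
\]
Suppose the conjunction holds at a world. The second and fifth conjuncts of $\delta$ pass from $p_u\lor p_{u+1}$ to $p_u$. So for each $u$ the third or the fourth conjunct fails for $p_u$. As $m$ is odd, the same conjunct fails for some $p_u$ and $p_{u+1}$. It then fails for their disjunction, a contradiction.

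Let $G$ consist of a moment $\{a,b\}$, in which each agent has a single choice, and a one-world moment for each $u\in\mathbb Z_m$. Let $OP=\{a,b\}$ if $P$ contains exactly one of $a,b$ and $P\cap\mathbb Z_m$ is an edge. Otherwise let $OP=\emptyset$. Then $\gamma_m$ fails at $a$ under $p_u\mapsto\{a,u\}$. For an edge $e$, let $O_e$ agree with $O$, except that $O_eP=\emptyset$ when $P\cap\mathbb Z_m=e$. By Lem.~\ref{lem:obstruction}, it remains to show that $(G,O_e)$ validates the logic.

Partition $\mathbb Z_m$ into $U_1$ and $U_2$ so that $e$ is the only edge not meeting both. Form a frame from the moment $\{a,b\}$ and the one-world moments $(1,u)$ for $u\in U_1$, $(2,u,E)$ for $u\in U_2$ and edges $E$, and $(3,u)$ for $u\in\mathbb Z_m$. For every agent, the ideal worlds are:
\begin{itemize}
\item at $a$ and $b$, all worlds $(1,v)$;
\item at $(1,u)$, all worlds $(2,v,E)$;
\item at $(2,u,E)$, all worlds $(3,v)$ with $v\notin E$;
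\item at $(3,u)$, this world itself.
\end{itemize}
The frame satisfies $\D2$, $\D4$ and $\D5$. Let $h$ fix $a$ and $b$ and send every other world to its second coordinate. Then $h^{-1}$ is injective on subsets of $G$ and commutes with the Boolean and agency operators.

Evaluate $\delta$ on $h^{-1}[P]$. It is false at every one-world moment. At $a$ and $b$, its last three conjuncts say that $P\cap\mathbb Z_m$ meets $U_1$, meets $U_2$, and is included in an edge; that is, $P\cap\mathbb Z_m$ is an edge other than $e$. So $\delta(h^{-1}[P])=h^{-1}[O_eP]$, and $(G,O_e)$ validates the logic.
\end{proof}

\subsection{A Taxonomy of Deontic $\sti$ Logics}

\begin{theorem}\label{thm:taxonomy}
Let $n\ge1$ and $\X\subseteq\{\D2,\D3,\D4,\D5\}$.
\begin{enumerate}
\item[(i)] $\DS\X[\delta]$ is finitely axiomatizable for every restricted ought $\delta$ iff $n=1$ or $\D4\in\X$.
\item[(ii)] $\DS\X[\delta]$ is finitely axiomatizable for every $\delta\in\mathcal L_n$ iff $\D3\in\X$ and, moreover, $n=1$ or $\D4\in\X$.
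\end{enumerate}
When the stated condition holds, the axioms are computable from $\delta$.
\end{theorem}

\begin{proof}
Part (i) follows from Thms.~\ref{thm:restricted} and~\ref{thm:noD4}. Part (ii) follows from Thms.~\ref{thm:all}, \ref{thm:noD4} and~\ref{thm:noD3}.
\end{proof}

For $n\ge2$, exactly two logics of the family have the property in (ii): Horty's logic, and its variant $\DS\{\D3,\D4\}$ without deontic consistency.

\section{Conclusion}

We determined over which of the logics $\DS\X$ an ought can always be restricted by a `can', and over which an arbitrary operator can always be made primitive, with finitely many axioms. In the multi-agent case the decisive condition is $\D4$, which identifies `it ought to be for $i$ that' with `$i$ ought to see to it that'. If obligations concern choices, every reading of `can' in our sense has a finite logic. Otherwise some reading does not.

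Two questions remain. First, our multi-agent proof finds $k$ by proof-search and gives no useful estimate of its size. Second, it would be valuable to turn the calculi $\mathsf R_k$ into analytic sequent calculi in the style of \cite{BerLyo21,LyoBer24}.

\appendix

\section{Proof of the Helly Theorem}\label{app:helly}

We use an idea of Pouzet \cite{Pou72}: a minimal structure outside a class can be described by superimposing descriptions of a few of its proper parts. For us this gives a description of $O$ of bounded size. With several agents such a description is not yet enough, because which tuples exist depends on how many worlds each combination of choices contains. We first isolate a combinatorial condition that overcomes this, and then verify it for $\sti$.

\subsection{Test Systems}

Fix a finite set $T$ of \emph{colors}, a finite set of \emph{tags}, a number $\ell$, and computable functions $f,g\colon\mathbb N\to\mathbb N\setminus\{0\}$.

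\begin{definition}
A \emph{test system} consists of:
\begin{itemize}
\item a set $B$ of points, and a field $\mathfrak F$ of subsets of $B$ containing all singletons;
\item a set of \emph{tests} $(\Theta,\pi)$, where $\Theta$ is a tag and $\pi$ is a \emph{coloring}, i.e.\ a map $B\to T$ with fibers in $\mathfrak F$;
\item for each test, a set $\Acc(\Theta,\pi)$ of subsets of $T$;
\item a partition $\lambda$ of $B$ into at most $\ell$ members of $\mathfrak F$;
\item for each finite $Z\subseteq B$, a partition $\approx_Z$ of $B$ into at most $f(|Z|)$ members of $\mathfrak F$.
\end{itemize}
These data must satisfy two conditions.
\begin{description}
\item[T1] $\Acc(\Theta,\pi)$ depends only on $\Theta$ and the family $(\pi[\Lambda])_{\Lambda\in\lambda}$.
\item[T2] Let $(\Theta,\pi)$ be a test, $Z$ finite, and $\pi'$ a coloring. Then $(\Theta,\pi')$ is a test, provided that:
\begin{enumerate}
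\item[(a)] for each $\approx_Z$-class $\Lambda$ we have $\pi'[\Lambda]=\pi[\Lambda]$, and on $\Lambda$ each color is used by $\pi'$ at least as often as by $\pi$, or at least $g(|Z|)$ times;
\item[(b)] each color in $\pi[B\setminus Z]$ is used by $\pi'$ at least $g(|Z|)$ times.
\end{enumerate}
\end{description}
A set $I\in\mathfrak F$ \emph{passes} the test $(\Theta,\pi)$ if $\pi[I]\in\Acc(\Theta,\pi)$.
\end{definition}

\begin{lemma}\label{lem:tests}
One can compute $k$ such that, in every test system in which any $k$ tests are passed by a common set, some set passes all tests.
\end{lemma}

\begin{proof}
Test systems are, up to isomorphism, the models of a recursive first-order theory with sorts for points and sets. Here a coloring is a $|T|$-tuple of sets, the tests, $\Acc$ and the partitions are given by predicates, and the conditions on $Z$ are stated separately for each finite size. The hypothesis for a given $k$ and the conclusion are first-order sentences. So it suffices to derive the conclusion from the hypotheses for \emph{all} $k$. Compactness then gives a single $k$, and enumerating first-order proofs finds one.

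\emph{Step 1: an ideal that passes all tests.} Say that an ideal $\mathcal J$ of $\mathfrak F$, possibly improper, passes $(\Theta,\pi)$ if $\{t\mid\pi^{-1}(t)\notin\mathcal J\}\in\Acc(\Theta,\pi)$. If a set $I$ passes a test, so does the ideal of sets disjoint from $I$. The ideals passing a given test form a closed subset of $2^{\mathfrak F}$. By compactness of this space, some ideal $\mathcal J$ passes all tests.

Call the members of $\mathcal J$ \emph{null} and the other members of $\mathfrak F$ \emph{positive}. A point is null if its singleton is. A set is \emph{lean} if it has finitely many null points. Note that a lean set is null iff all its points are null.

\emph{Step 2: a set that imitates the ideal.} Put $Z_0=\emptyset$. For $j=0,\dots,|T|$, let $\lambda_j$ be the common refinement of $\lambda,\approx_{Z_0},\dots,\approx_{Z_j}$. Obtain $Z_{j+1}$ by adding to $Z_j$ all points of finite $\lambda_j$-classes and all null points of lean $\lambda_j$-classes. Each $Z_j$ is finite.

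We define $I\in\mathfrak F$ on each class $\Lambda$ of $\lambda_{|T|}$. If $\Lambda$ is lean, $I\cap\Lambda$ consists of its non-null points. Otherwise $I\cap\Lambda$ consists of any $d$ points, where $d\le|T|$ is greatest such that $\Lambda$ has $d$ disjoint positive subsets. Taking unions, every class $\Lambda$ of every $\lambda_j$ satisfies:
\begin{enumerate}
\item[(1)] if $\Lambda$ is lean, then $I\cap\Lambda$ is the set of its non-null points;
\item[(2)] $\Lambda$ has $d$ disjoint positive subsets for each finite $d\le|I\cap\Lambda|$, and $\Lambda$ is null if $I\cap\Lambda=\emptyset$.
\end{enumerate}

\emph{Step 3: $I$ passes every test $(\Theta,\pi)$.} The sets $\pi[B\setminus Z_j]$ decrease, so $\pi[B\setminus Z_j]=\pi[B\setminus Z_{j+1}]$ for some $j\le|T|$. Put $s=g(|Z_j|)$. We define a coloring $\pi'$ on each $\lambda_j$-class $\Lambda$.
\begin{itemize}
\item If $\Lambda$ is finite, keep $\pi$.
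\item If $\Lambda$ is infinite and lean, keep $\pi$ on the null points. Color the infinite remainder $I\cap\Lambda$ with the colors in $\pi[I\cap\Lambda]$, using each at least $s$ times.
\item If $\Lambda$ is not lean, give each color in $\pi[\Lambda]$ to $s$ null points. If $I\cap\Lambda=\emptyset$, give the rest of $\Lambda$ any one of these colors. Otherwise use (2) to split the rest into $|\pi[I\cap\Lambda]|$ positive sets, and give them the colors in $\pi[I\cap\Lambda]$, one each.
\end{itemize}
Condition (a) of \textbf{T2} holds on each $\lambda_j$-class, and hence on each $\approx_{Z_j}$-class. A color in $\pi[B\setminus Z_j]$ also occurs outside $Z_{j+1}$, so it is used at least $s$ times by the second or third case. This is (b). Thus $(\Theta,\pi')$ is a test, and $\Acc(\Theta,\pi')=\Acc(\Theta,\pi)$ by \textbf{T1}.

By (1) and (2), in every case $\Lambda\cap\pi'^{-1}(t)$ is positive iff $t\in\pi[I\cap\Lambda]$. So the colors with a positive $\pi'$-fiber are those in $\pi[I]$. Since $\mathcal J$ passes $(\Theta,\pi')$, the set $I$ passes $(\Theta,\pi)$.
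\end{proof}

\subsection{Recoloring Choices}

Let $\A$ be a moment algebra on $W$, and put $T=Ag\times\mathcal P(\Psi)$. A tuple $\bar a\in\A^r$ gives each $i$-choice $K$ the \emph{color} $(i,\{\psi\in\Psi\mid K\subseteq\psi(\bar a)\})$. It gives each world $w$ a \emph{type}, consisting of the set $\{\psi\in\Psi\mid w\in\psi(\bar a)\}$ and the colors of the $n$ choices containing $w$. There are $M=2^{|\Psi|(n+1)}$ conceivable types. The \emph{tag} of $\bar a$ is the set of types that occur.

A \emph{block system} $B$ is a disjoint union of sets $B_1,\dots,B_n$, where $B_i$ is a finite partition of $W$ into nonempty members of $\A_i$. A tuple \emph{respects} $B$ if, for each $i$, all $i$-choices within a block of $B_i$ have the same color. It then induces a coloring $\pi\colon B\to T$. The \emph{tests of $B$} are the pairs of tag and coloring that arise in this way.

\begin{lemma}\label{lem:recolor}
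There are computable $f$ and $g$, obtained effectively from $n$ and $\delta$, such that the tests of every block system satisfy \textbf{T2} for suitable partitions $\approx_Z$ with at most $f(|Z|)$ classes.
\end{lemma}

\begin{proof}
\emph{The partitions.} Let $Z\subseteq B$. Let $Z^\circ$ be the set of choices that make up those blocks of $Z$ having fewer than $M$ choices. An \emph{$i$-cell} is an intersection of choices from $Z^\circ$, one for each agent other than $i$. For $n=1$, the only cell is $W$.

Let $x\in B_i$, and let $\sigma$ assign types to the worlds of $x$, with fibers in $\A$. The \emph{trace} of an $i$-choice $K\subseteq x$ is
\[
\{(c,\sigma(w))\mid c\text{ is an $i$-cell and }w\in K\cap c\}.
\]
The \emph{pattern} of $\sigma$ is the set of traces of the $i$-choices in $x$. There are at most $(M|Z|+1)^{n}$ $i$-cells, so we may take a computable $g(|Z|)\ge M$ that bounds the number of patterns.

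Make each block in $Z$ a class of its own. Let two other blocks be $\approx_Z$-equivalent if they belong to the same agent and admit the same patterns. There are at most $f(|Z|):=|Z|+n2^{g(|Z|)}$ classes.

\emph{The new types.} Let $(\Theta,\pi)$ arise from $\bar a$, with type map $\rho\colon W\to\Theta$, and let $\pi'$ satisfy (a) and (b). The two colorings use the same colors and agree on $Z$. A choice inherits both colors of its block. Call a used color \emph{wide} if at least $M$ choices have it under $\pi'$, and \emph{narrow} otherwise. By (a) and (b), neither coloring uses a narrow color outside $Z$. So a narrow color is carried by the same choices under $\pi$ and $\pi'$, and these lie in $Z^\circ$.

Within one $\approx_Z$-class, consider the blocks of a given $\pi$-color. The number of patterns that $\rho$ has on them is at most their number and at most $g(|Z|)$. By (a), we can therefore pick for each block $x$ a block $x^\ast\approx_Zx$ with $\pi(x^\ast)=\pi'(x)$, such that:
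\begin{quote}
$(\ddagger)$\quad for every block $y$, some $x^\ast$ has the same $\pi$-color and $\rho$-pattern as $y$.
\end{quote}
Let $\sigma_x$ be an assignment on $x$ whose pattern is that of $\rho$ on $x^\ast$.

A \emph{box} is a tuple $\bar t$ of used colors, one for each agent. Its \emph{rank} is the number of its wide colors, and its \emph{region} is the set of worlds whose choices have the $\pi'$-colors $\bar t$. By \textbf{C3}, the set $\Theta_{\bar t}$ of types in $\Theta$ with colors $\bar t$ is nonempty. We define $\rho'$ on each region.
\begin{itemize}
\item \emph{Rank $0$.} Let $\rho'=\rho$.
\item \emph{Rank $1$}, with the wide color belonging to agent $i$. Let $\rho'(w)=\sigma_x(w)$, where $w\in x\in B_i$. The world $w$ lies in an $i$-cell $c$ made of choices with narrow colors, and $\sigma_x(w)=\rho(w^\ast)$ for some $w^\ast\in x^\ast\cap c$. So $\rho'(w)\in\Theta_{\bar t}$.
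\item \emph{Rank $\ge2$}, with $t_i$ and $t_l$ wide and $i\neq l$. We use a Latin square, a device familiar from $\mathsf{S5}^2$ (cf.~\cite{Bez02}). As $\A_i$ separates choices, the union of the choices of $\pi'$-color $t_i$ splits into nonempty sets $u_0,\dots,u_{M-1}\in\A_i$. Similarly take $v_0,\dots,v_{M-1}\in\A_l$ for $t_l$. Fix a surjection $\eta\colon\mathbb Z_M\to\Theta_{\bar t}$, and let $\rho'$ be $\eta(s+s')$ on the part of the region in $u_s\cap v_{s'}$. By \textbf{C3}, every choice whose $\pi'$-color occurs in $\bar t$ meets every type in $\Theta_{\bar t}$.
\end{itemize}
The map $\rho'\colon W\to\Theta$ has fibers in $\A$. We claim:
\begin{enumerate}
\item[(1)] the colors in $\rho'(w)$ are the $\pi'$-colors of the choices containing $w$;
\item[(2)] $\rho'$ is onto $\Theta$;
\item[(3)] for each $i$-choice $K$ there is an $i$-choice $K^\ast$ with $\pi(K^\ast)=\pi'(K)$ and $\rho[K^\ast]\subseteq\rho'[K]$.
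\end{enumerate}
Item (1) holds by construction.

Take any world $w$. We show that $\rho'$ takes the value $\rho(w)$, and does so within each choice of narrow color that contains $w$. If the box of $\rho(w)$ has rank $0$ or rank at least $2$, this is immediate. Suppose it has rank $1$, with agent $i$ wide. Then $w\in y\cap c$ for a block $y\in B_i$ and an $i$-cell $c$. By $(\ddagger)$, some $\sigma_x$ with $\pi'(x)=\pi(y)$ takes the value $\rho(w)$ in $x\cap c$, where it agrees with $\rho'$. This proves (2). It also proves (3) for $K$ of narrow color, with $K^\ast=K$.

If $K\subseteq x\in B_i$ has a wide $\pi'$-color, pick $K^\ast\subseteq x^\ast$ whose $\rho$-trace is the $\sigma_x$-trace of $K$. A type in $\rho[K^\ast]$ whose box has rank $1$ occurs in $\rho'[K]$ because the traces agree. One whose box has higher rank occurs there by the Latin square. This proves (3).

\emph{The new tuple.} Let $K$ have $\pi'$-color $(i,\Phi)$, and let $\psi\in\Psi$. Then
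\begin{equation}\label{eq:color}
\psi\text{ belongs to every type in }\rho'[K]\quad\text{iff}\quad\psi\in\Phi. \tag{$\ast$}
\end{equation}
The `if' direction follows from (1) and the `only if' direction from (3).

Put $a'_j=\{w\mid p_j\text{ belongs to }\rho'(w)\}$. By induction on $\psi\in\Psi$, we have $w\in\psi(\bar a')$ iff $\psi$ belongs to $\rho'(w)$. The Boolean steps hold because $\rho'(w)$ is the type of some world under $\bar a$. The step for $\Box$ uses (2), and the step for $[i]$ uses (1) and \eqref{eq:color}. By \eqref{eq:color} again, $\bar a'$ respects $B$ and induces $\pi'$. So its type map is $\rho'$ and its tag is $\Theta$.
\end{proof}

\subsection{The Case $\D4\in\X$}

\begin{proof}[Proof of Thm.~\ref{thm:helly} for $\D4\in\X$]
Take $k\ge2$ from Lem.~\ref{lem:tests}, with the colors, tags, $f$ and $g$ above, and $\ell=(n+2)|T|+2^{|T|^2}$. Suppose any $k$ tuples have a common explanation. For each tuple, the union of the $i$-choices of one color lies in $\A_i$. So finitely many tuples always respect a common block system. We show by induction on $|B|$ that all tuples respecting $B$ have a common explanation.

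A set $I\subseteq B$ represents the tuple $\bar e$ with $e_i=\bigcup(I\cap B_i)$. By $\D4$, each component of a standard is a union of choices. Replacing it by the union of the blocks that it meets therefore changes no answer in $(\dagger)$ for tuples respecting $B$. So we need only consider explanations given by sets $I\subseteq B$.

Let $\bar a$ respect $B$ and induce $\pi$. Then $e_i\subseteq\chi(\bar a)$ iff $\chi\in\Phi$ for all $(i,\Phi)\in\pi[I]$. By $(\dagger)$, there are formulae $\psi_U\in\Psi$, for $U\subseteq T$, independent of $\bar a$, with $\delta^{\bar e}(\bar a)=\psi_{\pi[I]}(\bar a)$. Let $\Acc(\bar a)$ consist of the sets $U$ such that $\psi_U(\bar a)=O\bar a$ and, if $\D2\in\X$ or $\D5\in\X$, $U$ contains a color of each agent. Then $I$ explains $\bar a$ iff $\pi[I]\in\Acc(\bar a)$.

Whether $\psi_U(\bar a)=\psi_{U'}(\bar a)$ depends only on the tag of $\bar a$. Hence, if $\bar a$ and $\bar b$ have the same tag, $\Acc(\bar a)$ and $\Acc(\bar b)$ are \emph{equal or disjoint}. We use this to find a partition $\lambda$ satisfying \textbf{T1}.

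Suppose first that each $B_i$ has at most $|T|$ blocks. Let $\lambda$ consist of singletons. Two tuples with the same tag and coloring have a common explanation, as $k\ge2$. So they have the same $\Acc$.

Otherwise pick distinct blocks $x_0,\dots,x_{|T|}$ in one $B_i$. For $u<v$, merge $x_u$ and $x_v$. By the induction hypothesis, some $I_{uv}\subseteq B$ explains all tuples that respect $B$ and color these two blocks alike. Let $\lambda$ be generated by the sets $\{x_u\}$ and $I_{uv}$. It has at most $\ell$ classes. Let two tuples have the same tag and the same sets of colors on each $\lambda$-class. They agree on the color of each $x_u$, and give some $x_u$ and $x_v$ the same color. Then $I_{uv}$ explains both and has the same image under both colorings. Again they have the same $\Acc$.

In both cases $\Acc$ is well defined on the tests of $B$ and satisfies \textbf{T1}. By Lem.~\ref{lem:recolor} we have a test system, with $\mathfrak F=\mathcal P(B)$. Any $k$ of its tests are passed by a common set. By Lem.~\ref{lem:tests}, one set passes them all, and it is the required explanation.
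\end{proof}

\subsection{The Case $n=1$}

We use two standard facts on monadic second-order logic over a finite relational signature \cite{Mak04}. Agreement on all sentences of quantifier rank at most $q$ is an equivalence relation with a computably bounded number of classes. Moreover, it is a congruence for disjoint union.

\begin{proof}[Proof of Thm.~\ref{thm:helly} for $n=1$]
Finitely generated subalgebras of $\A$ are finite. Indeed, take the finite field generated by the given sets, adjoin $\langle1\rangle b:=\neg[1]\neg b$ for its atoms $b$, and close under the Boolean operations. The result is closed under $\langle1\rangle$, since $\langle1\rangle(b\cap c)=\langle1\rangle b\cap c$ for $c\in\A_1$. If each tuple has an explanation, then by $(\dagger)$ every subalgebra is closed under $O$.

We show by induction on its size that the tuples from a finite subalgebra $\mathfrak B$ have a common explanation. If $e$ is one, so is the least member of $\mathfrak B$ that includes $e$. So this property depends only on $(\mathfrak B,O)$. We identify $\mathfrak B$ with the powerset algebra of the one-moment frame $F$ of its atoms.

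Put $R=2^r$. We take $k=2^{rs}$, for a computable $s\ge R^{R+2}$ fixed below. If $F$ has at most $s$ worlds, there are at most $k$ tuples and we are done. Otherwise one of two cases applies.
\begin{itemize}
\item Some choice contains $R+1$ distinct worlds. Name them. For any two of them, the sets that contain both or neither form a proper subalgebra.
\item There are $R^R+1$ choices of the same size, at most $R$. Name and enumerate their worlds. For any two of these choices, the sets that treat corresponding worlds alike form a proper subalgebra.
\end{itemize}
By the pigeonhole principle, every $r$-tuple lies in one of the listed subalgebras. Each of them has an explanation, by the induction hypothesis. Expand $F$ with unary predicates for the named worlds and for these explanations.

Now $O$ is first-order definable in the expansion: $O\bar a=\delta^e(\bar a)$, where $e$ explains the first listed subalgebra that contains $\bar a$. So `one standard explains all tuples' is expressed by a monadic second-order sentence $\xi$. It comes from a finite list computable from $\delta$ and $\X$. Let $q$ bound the ranks of these sentences, let $c$ bound the number of unary predicates, and let $Q$ bound the number of classes of rank-$q$ equivalence.

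Suppose a choice has more than $Q$ worlds satisfying the same predicates. Two of the structures consisting of $1,\dots,Q+1$ such worlds are rank-$q$ equivalent. The relation $R_{[1]}$ is universal on the choice, and $F$ is the disjoint union of its choices. So we can delete some, but not all, of these worlds without changing the truth value of $\xi$. Likewise, if more than $Q$ choices are isomorphic in the expansion, we can delete some but not all of them. If neither applies, $F$ has at most $Q^22^c(Q+1)^{2^c}$ worlds. Choose $s$ at least this large, so that one does apply.

We obtain a smaller structure $F'$ that agrees with $F$ on $\xi$. Sending deleted worlds to surviving copies gives a surjection $h\colon F\to F'$. It preserves and reflects the predicates, and maps each choice onto a choice. Give the powerset algebra of $F'$ the operation with the same first-order definition as $O$. Then $h^{-1}$ is an isomorphism from it onto a proper subalgebra of $(\mathfrak B,O)$. By the induction hypothesis $F'$ satisfies $\xi$, and hence so does $F$.
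\end{proof}

\section{Soundness and Completeness Proofs}\label{app:completeness}

The rules of Def.~\ref{def:axiomatization} preserve membership in $\DS\X[\delta]$, so for soundness we only check the axioms.

For completeness, fix a calculus and identify provably equivalent formulae. They form its Lindenbaum algebra $\mathfrak L$. As usual \cite{BHT08,Xu98}, the canonical relations $R_\Box$ and $R_{[i]}$ on maximal consistent sets satisfy \textbf{C1}--\textbf{C3}. For such a set $w$, put $h\phi=\{v\in R_\Box(w)\mid\phi\in v\}$. The map $h$ commutes with the Boolean and agency operators, and $h\phi=h\psi$ iff $\Box(\phi\leftrightarrow\psi)\in w$. Its image $\A_w$ is a moment algebra, since distinct $i$-choices disagree on some formula $[i]\phi$.

\begin{proof}[Proof of Thm.~\ref{thm:all}]
\emph{Soundness.} $\ax{Ext}$ holds by $\D3$. For $(\mathsf H_k)$, fix a moment of a model. Let $\varepsilon_i=\nu_i\bigwedge\Sigma_i$, where $\Sigma_i$ consists of the formulae $\psi(\bar p^l)$ true at all worlds ideal for $i$. Let $e_i$ be the truth set of $\varepsilon_i$ in the moment. It includes the ideal worlds, by $\D3$ and, where applicable, $\D4$. So $\bar e$ is a standard, and it gives the same answers in $(\dagger)$ as the ideal worlds do. The disjunct for $\bar\varepsilon$ is therefore true.

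\emph{Completeness.} Let $\phi$ be unprovable, and take $w$ with $\phi\notin w$. By $\ax{Ext}$, the equation $O(h\bar\chi)=h(O\bar\chi)$ defines an operation on $\A_w$. By $(\mathsf H_k)$, any $k$ tuples have a common explanation. By Thm.~\ref{thm:helly}, one standard $\bar e$ explains $h\bar\chi$ for all subformulae $O\bar\chi$ of $\phi$.

On the moment $R_\Box(w)$, take $e_i$ as the ideal worlds of agent $i$, and $hp$ as the value of each atom $p$. The frame satisfies $\X$. By induction, each subformula $\chi$ of $\phi$, with $O$ read as $\delta$, has truth set $h\chi$. So $\phi$ is false at $w$.
\end{proof}

Now let $\delta=\otimes_ip\land C(p)$ be a restricted ought. Call a member $a$ of a moment algebra \emph{feasible} if $C(a)=W$. A set $N$ of feasible elements is:
\begin{itemize}
\item \emph{$k$-closed} if it contains each feasible $y\ge\nu\hat x$, whenever $x_1,\dots,x_m\in N$ and $0\le m\le k$;
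\item \emph{$k$-consistent} if $\mu\hat x\neq0$ for all such $x_1,\dots,x_m$.
\end{itemize}
It is \emph{closed} (\emph{consistent}) if it is so for every $k$. Consistency is considered only when $\D2\in\X$ or $\D5\in\X$.

\begin{lemma}\label{lem:closed}
If $n=1$ or $\D4\in\X$, one can compute $k\ge2$ such that, in every moment algebra, each $k$-closed set is closed, and each $k$-closed, $k$-consistent set is consistent. If $C$ is antitone, this holds with $k=2$ for all $n$ and $\X$.
\end{lemma}

\begin{proof}
Take $k\ge2$ large enough for Thm.~\ref{thm:helly}, both for $\X$ and for $\X\cap\{\D4\}$. Let $N$ be $k$-closed. Put $Oa=W$ for $a\in N$, and $Oa=\emptyset$ otherwise. Given $a_1,\dots,a_k$, let $e_i=\nu\bigcap\{a_j\mid a_j\in N\}$, and let $e_l=W$ for $l\neq i$. This is a standard for $\X\cap\{\D4\}$, and by $k$-closure it explains the $a_j$. So every finite set has an explanation.

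Let $x_1,\dots,x_m\in N$, and let $y\supseteq\nu\hat x$ be feasible. A common explanation of these elements has $e_i\subseteq\nu\hat x\subseteq y$, whence $y\in N$.

If $N$ is also $k$-consistent, the standards constructed above are standards for $\X$. So $x_1,\dots,x_m$ are explained by a standard $\bar e$ for $\X$, and $\emptyset\neq\mu e_i\subseteq\mu\hat x$.

Finally, if $C$ is antitone, a $2$-closed set is closed under binary intersections. Both claims follow.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:restricted}]
\emph{Soundness.} $\ax{OiC}$ is trivial. $\ax{Set}$ follows from $\D1$ and $C(p)\to\Box C(p)$, and $\ax{Ext}$ from $\D3$. $(\mathsf{Agg}_m)$ holds because $\otimes_i\hat p\to\otimes_i\nu\hat p$ is valid. For $(\mathsf{Con}_m)$, the formula $\hat p\land\neg\mu\hat p$ cannot hold at all ideal worlds. If $\mu=[i]$, this is because they include a choice. Otherwise it is by $\D2$.

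\emph{Completeness.} Take $k$ from Lem.~\ref{lem:closed} and work with $\mathsf R_k$. Fix $w$. Call $x\in\mathfrak L$ feasible if $hx$ is, that is, if $C(x)\in w$. Closure and consistency now make sense in $\mathfrak L$. By $\ax{OiC}$ and $(\mathsf{Agg}_m)$, the set $N_w=\{x\mid Ox\in w\}$ consists of feasible elements and is $k$-closed. When the axioms $(\mathsf{Con}_m)$ are present it is $k$-consistent, since $\mu\hat x=0$ implies $x_j=x_j\land\neg\mu\hat x$.

\emph{Step 1: $N_w$ is closed.} If $hy\supseteq h\nu\hat x$, then $hy=h(y\lor\nu\hat x)$. It follows that $h[N_w]$ is $k$-closed, and so closed by Lem.~\ref{lem:closed}. Let $x_1,\dots,x_m\in N_w$, and let $y\ge\nu\hat x$ be feasible. Then $hy=hz$ for some $z\in N_w$. Put
\[
y_j=y\lor\big(z\land\nu(x_1\land\dots\land x_j)\big)\qquad(0\le j\le m).
\]
Each $y_j$ is feasible, as $hy_j=hy$. Also $y_0\ge z$ and $y_{j+1}\ge\nu(y_j\land x_{j+1})$. By $2$-closure, all $y_j$ lie in $N_w$. Finally, $y_m=y$.

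\emph{Step 2: $N_w$ is consistent, if $\D2\in\X$ or $\D5\in\X$.} Suppose $\mu\hat x=0$ with all $x_j\in N_w$. Then $h[N_w]$ is not consistent. By Lem.~\ref{lem:closed} there are $z_1,\dots,z_l\in N_w$, with $l\le k$, such that $u:=\mu\hat z$ has $hu=\emptyset$. Put $z'_j=z_j\land(\neg u\lor\hat x)$. Then $hz'_j=hz_j$ and $z'_j\ge z_j\land\hat x$, so $z'_j\in N_w$ by Step 1. But
\[
\mu(z'_1\land\dots\land z'_l)=u\land\mu(\neg u\lor\hat x)=u\land\mu\hat x=0,
\]
contradicting $k$-consistency.

If moreover $\D3\in\X$, then $h[N_w]$ is consistent too. For suppose $h\mu\hat x=\emptyset$ with all $x_j\in N_w$. By $\ax{Ext}$, the elements $x_j\land\neg\mu\hat x$ lie in $N_w$. Yet $\mu$ sends their meet to $0$.

\emph{Step 3: the canonical model.} Let $R_{\otimes_i}(w)$ consist of the maximal consistent sets that contain $\nu x$ for all $x\in N_w$. If $\D3\in\X$, keep only those in $R_\Box(w)$. For $l\neq i$, let $R_{\otimes_l}=R_\Box$.

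$\D1$ holds by $\ax{Set}$, and $\D3$ and $\D4$ hold by construction when required. If $\D2\in\X$ or $\D5\in\X$, Step 2 gives a set $v$ containing $\mu x$ for all $x\in N_w$, with $v\in R_\Box(w)$ if $\D3\in\X$. Then $v$ is ideal, and if $\mu=[i]$ so is its whole $i$-choice. Hence the frame satisfies $\X$.

For the truth lemma it remains to show that $O\phi\in w$ iff $\phi$ is feasible and belongs to all members of $R_{\otimes_i}(w)$. The forward direction is clear. Conversely, compactness gives $x_1,\dots,x_m\in N_w$ with $\phi\ge\nu\hat x$ or, if $\D3\in\X$, with $h\phi\supseteq h\nu\hat x$. In either case $\phi\lor\nu\hat x$ has the same $h$-image as $\phi$, so it lies in $N_w$ by Step 1. In the first case it equals $\phi$. In the second, $\phi\in N_w$ by $\ax{Ext}$. Thus every unprovable formula is false somewhere in the canonical model.
\end{proof}

\end{document}
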